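# Implicit Regularization in Two-layer Neural Networks Under Gradient Descent Dynamics: A Transition When the Initial Mass Reaches the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized gradient descent dynamics for the ReLU network $\kappa\sum_{k\le m}a_k\sigma(b_k\cdot x)$, with both layers trained on $n$ uniform samples from the sphere in $\mathbb R^d$. The target is an arbitrary finite ReLU network plus an arbitrary function in the reproducing kernel Hilbert space of the initialization. We show that generalization is governed by the initial mass $M=\kappa m$, with a transition at $M=n^{1\pm O(1/d)}$. For $n^{1/3+O(1/d)}\le M\le n^{1-O(1/d)}$ and every width $m\ge n^{1+O(1/d)}$, the dynamics converges to an interpolant with population risk at most $n^{O(1/d)}\sqrt{M/n}$. This gives the rate $n^{-1/3+O(1/d)}$ without regularization or early stopping, whereas kernel methods are limited to $n^{-3/(d-1)}$. Above the transition, the population risk stays above $n^{-O(1/d)}$ at all times unless the target lies in the Hilbert space. With early stopping, the rate $n^{-1/3}$ holds up to logarithms for every $d\ge3$, with or without over-parametrization.

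## 1 Introduction

An explicitly regularized two-layer network learns Barron functions at a rate whose exponent does not depend on the dimension [10]. E, Ma and Wu [9] asked whether gradient descent (GD) alone can achieve such a rate. For very wide networks their answer was negative: the trajectory follows a random feature model and inherits its curse of dimensionality. They concluded that implicit regularization needs the target to lie in the reproducing kernel Hilbert space (RKHS) of the initialization.

Three matters were left unresolved in [9]:

- Some regime of sample size, width and time might still do better than the kernel method.
- In their experiments narrow networks learned a single neuron and wide ones did not. Only the failure was explained.
- Nothing was known about implicit regularization when the network carries a small scaling factor.

This paper addresses all three, for targets that are a finite network plus a function in that RKHS. The signs, directions and number of the target neurons are arbitrary. Let $\kappa\in(0,1]$ be the scaling factor and $M=\kappa m$.

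The main result, Theorem 4.2, concerns networks that are wide enough for GD to fit arbitrary labels. If $n^{1/3+30/d}\le M\le n^{1-4/d}$, the interpolant selected by GD satisfies
$$\mathcal R(\Theta_\infty)\le n^{21/d}\sqrt{M/n},$$
however large the width is. If instead $M\ge n^{1+25/d}$ and the target is outside the RKHS, then $\mathcal R(\Theta_t)\gtrsim n^{-6/d}$ for all $t$ (Theorem 3.2).

Implicit regularization can therefore remove the curse of dimensionality without prior knowledge of the right kernel. In the scaling $\kappa=1$ of [9] the mass equals the width, so heavy over-parametrization puts the network above the transition. Theorem 4.1 shows that narrower networks succeed in that scaling too.

As in [9, 13], the curse of dimensionality refers to the exponent of $n$. Constants depend on $d$ and on the target, and the thresholds produced by our proof are at least exponential in $d$.

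### 1.1 Related work

The closest work is [9] and the numerical study [13]. The latter observed a random feature phase, followed by the activation of a few neurons. It also observed a return to kernel behavior at large width. The scale of the model is known to control lazy training [7]. The resulting transition has been analyzed for linear predictors [17], and for ReLU networks on a fixed data set as $m\to\infty$ [12]. These results do not give a generalization rate for ReLU networks on the non-lazy side.

In the mean-field limit, [4] proves optimality of the limit when the flow converges, and [5] identifies the implicit bias for classification under convergence assumptions. The rates in [6] are local, and concern the population risk with smooth positive weight densities.

For finite teachers, [11] treats orthonormal neurons, and [19] treats one neuron with fixed outer weights and the population risk. The local theory of [20] assumes positive weights. In [1], linear estimators are outperformed for linearly independent teacher neurons, at a faster rate than ours and with noisy labels. That algorithm uses Langevin noise, weight decay and a student of the teacher's width. We know of no earlier bound free of the curse of dimensionality for the interpolant found by plain GD with a general teacher.

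Several of our tools have precedents:

- The Sobolev description of the ReLU kernel is used in [2, 6].
- Detecting neurons near a teacher by a test function, and moving them toward it, are ideas of [20].
- The integration by parts in Lemma 2 is a Pohozaev identity, related to the commutator estimates of [16].
- Lemma 3 follows [15], and Lemma 4 adapts a comparison argument of [9].
- Proposition 3.1 combines the small-ball method [14] with a concentration theorem from [3].

## 2 Preliminaries

Let $\pi_0$ be the uniform distribution on $\mathbb S^{d-1}$, $d\ge3$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi_0)$, and add a subscript $n$ for their empirical versions. For an array indexed by the neurons, $|v|_\kappa^2=\kappa\sum_k|v_k|^2$. We set $\ell=\log^{3/2}n$.

Constants, including those in $\lesssim$, depend only on $d$, the target and the failure probability $\delta$. "With high probability" means with probability as close to one as desired, at the price of these constants. Each proof uses a bounded number of such events.

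### 2.1 Problem setup

The inputs $x_1,\dots,x_n$ are independent samples from $\pi_0$, with labels $f^*(x_i)$. The model is
$$f(x;\Theta)=\kappa\sum_{k=1}^m a_k\sigma(b_k\cdot x),\qquad \sigma(t)=\max(t,0),\quad \Theta=(a,B),\quad 0<\kappa\le1 .$$
Its *initial mass* is $M=\kappa m\le m$, and we assume $M\ge2$. With $r=f^*-f$, the risks are $\mathcal R=\frac12\|r\|^2$ and $\hat{\mathcal R}_n=\frac12\|r\|_n^2$. Define
$$g(b)=\langle r,\sigma(b\cdot x)\rangle,\qquad \hat g(b)=\langle r,\sigma(b\cdot x)\rangle_n .$$

**Gradient descent.** We study $\dot\Theta=-\kappa^{-1}\nabla\hat{\mathcal R}_n$, where the factor $\kappa^{-1}$ only fixes the unit of time. Explicitly,
$$\dot a_k=\hat g(b_k),\qquad \dot b_k=a_k\nabla\hat g(b_k),\qquad \nabla\hat g(b)=\langle r,\sigma'(b\cdot x)x\rangle_n .$$
Each occurrence of $\sigma'(0)$ may take any value in $[0,1]$. The results hold for every absolutely continuous solution of this differential inclusion.

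**Initialization.** The $b_k(0)$ are independent samples from $\pi_0$, and $a_k(0)=\pm\beta$ with $0\le\beta\le1/M$. For $\kappa=1$ this is the small initialization of [9, Sections 4 and 5.2]. Note that $|a(0)|_\kappa^2\le1/M$ and $\|r_0\|_n\lesssim1$.

Let $V=|\dot\Theta|_\kappa$. The chain rule holds for almost every $t$, because the derivative of $b_k\cdot x_i$ vanishes almost everywhere on its zero set. It gives
$$\frac{d}{dt}\|r\|_n^2=-2V^2,\qquad |b_k|^2=1-\beta^2+a_k^2 .\tag{1}$$
In particular, solutions exist for all time and $|b_k|\ge\max(\frac12,|a_k|)$.

### 2.2 Assumption on the target function

Let $\mathcal H_{\pi_0}$ be the RKHS of functions $h=\int a^*(b)\sigma(b\cdot x)\,d\pi_0(b)$ with $a^*\in L^2(\pi_0)$.

**Assumption 1.** The target $f^*$ is a finite linear combination of ReLU neurons plus an element of $\mathcal H_{\pi_0}$.

We have $\sigma(t)=(|t|+t)/2$, and linear functions belong to $\mathcal H_{\pi_0}$. Hence we may write
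$$f^*(x)=\frac12\sum_{j=1}^Kc_j|w_j\cdot x|+h(x),\qquad h\in\mathcal H_{\pi_0},$$
with $c_j\ne0$ and unit vectors satisfying $w_i\neq\pm w_j$ for $i\ne j$. If $f^*\notin\mathcal H_{\pi_0}$, then $K\ge1$.

### 2.3 Kernel methods

By the Funk–Hecke formula, the integral operator with kernel $|b\cdot x|$ annihilates odd spherical harmonics. On harmonics of even degree $l$, its eigenvalue is a constant times
$$(-1)^{l/2+1}\,\Gamma\!\left(\tfrac{l-1}2\right)\Big/\,\Gamma\!\left(\tfrac{l+d+1}2\right).\tag{2}$$
This has size $(1+l)^{-(d+2)/2}$.

Summing the squared eigenvalues shows that the squared distance from $\sigma(w\cdot x)$ to any $n$-dimensional subspace, averaged over $w$, is $\gtrsim n^{-3/(d-1)}$; see [18]. So every estimator that is linear in the labels suffers from the curse of dimensionality already on single neurons.

### 2.4 Two basic lemmas

Let $\|F\|_1$ be the least total variation of a measure representing $F$ as a mixture of unit neurons. Define $\|F\|_{\mathcal D}\le\|F\|_1$ in the same way from the larger dictionary
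$$\mathcal D=\left\{\frac{\sigma(b\cdot x)-\sigma(b'\cdot x)}{\max(|b-b'|,1/n)}:\ |b|,|b'|\le1\right\}.$$
By (1) and Cauchy–Schwarz,
$$\|r\|_1^2\lesssim1+M|a|_\kappa^2\qquad\text{whenever }|a|_\kappa^2\le M.\tag{3}$$

**Lemma 1.** For large $n$, with high probability, all $F$ satisfy

(a) $\big|\|F\|_n^2-\|F\|^2\big|\le\frac12\|F\|^2+C\ell^2\|F\|_{\mathcal D}^2/n$;

(b) $\sup_{b\ne0}\big|\langle F,\sigma'(b\cdot x)x\rangle_n-\langle F,\sigma'(b\cdot x)x\rangle\big|\lesssim\|F\|_1/\sqrt n$.

The proof is in Appendix A.

The second lemma is deterministic and describes the network near a teacher direction. Split $g(b)=g_e(b)+v\cdot b$, where $g_e$ is even and $v=\frac12\langle r,x\rangle$. Fix $j$. When $b^0:=b\cdot w_j\ne0$, write $b=b^0(w_j+y)$ with $y\perp w_j$. Let $y_k$ be the coordinate of $b_k$, with $|y_k|=\infty$ if $b_k^0=0$, and put $G(y)=g_e(w_j+y)$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\varepsilon,\rho>0$ define
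$$\chi(y)=\chi_0\big(\varepsilon\log(|y|/\rho)\big),\qquad \varphi_j(b)=\tfrac12(b^0)^2|y|^2\chi(y).$$
Thus $\varphi_j$ is half the squared distance to the line $\mathbb Rw_j$, with a slowly varying cutoff.

**Lemma 2.** There are constants $u_0,c_*>0$ with the following property. For every $\Theta$ with all $b_k\neq0$, there is a nondecreasing function $E$ on $(0,u_0]$ with $0\le E\lesssim\|r\|^2$ such that:

(a) $|G(0)|+|\nabla G(0)|\lesssim\|r\|$, and $|\nabla G(y)-\nabla G(0)|\lesssim|y|^{1/2}\|r\|$ for $|y|\le1$.

(b) If $u\le u_0$ and $\kappa\sum_{|y_k|\le u}|a_k||b_k|\le|c_j|/2$, then $u^{3/2}\lesssim\sqrt{E(u)}+u\|r\|$.

(c) If $\varepsilon,\rho\le u_0$, then $|\nabla\varphi_j|^2\lesssim\varphi_j$ and
$$\begin{aligned}\kappa\sum_ka_k\nabla\varphi_j(b_k)\cdot\nabla g_e(b_k)\le{}&-c_*E(\rho e^{-1/\varepsilon})+(C\varepsilon+C_\varepsilon\sqrt\rho)\|r\|^2\\&+C_\varepsilon\rho^{-1/2}|\nabla G(0)|\,\|r\|+C\rho^{(d+1)/2}\|r\|.\end{aligned}$$

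Only $C_\varepsilon$ depends on $\varepsilon$.

The proof is in Appendix B.

We also need to count the neurons near $\pm w_j$. For a fixed $u\le u_0$, with high probability,
$$N(u):=\kappa\sum_{|y_k|\le u}|b_k|^2\lesssim Mu^{d-1}+u^{-2}|B-B_0|_\kappa^2+|a|_\kappa^2\tag{4}$$
along the whole trajectory. Indeed, a neuron in this sum either started within angle $2u$ of $\pm w_j$ or has moved by at least $\sin u$. Markov's inequality counts the first kind, and (1) gives $|b_k|^2\le1+a_k^2$.

## 3 Analysis of the over-parametrized case

In this section $d\ge25$, $n$ is large, and
$$\eta=n^{-20/d}.$$

### 3.1 Properties of the initialization

The perturbation arguments of [8, 9] control the Gram matrix when every neuron moves by less than a fixed power of $1/n$. That is too restrictive for learning a feature. The next result allows mean square displacement $n^{-20/d}$.

**Proposition 3.1.** Let $m\ge n/\eta$. With high probability, every $B$ with $\frac1m\sum_k|b_k-b_k(0)|^2\le\eta$ satisfies
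$$\frac1m\sum_{k=1}^m\Big(\sum_{i=1}^nz_i\sigma(b_k\cdot x_i)\Big)^2\ge\eta|z|^2\qquad\text{for all }z\in\mathbb R^n .$$

*Proof.* With high probability the sample satisfies Lemma 1, and $\sin\angle(x_i,x_{i'})\ge q:=cn^{-2/(d-1)}$ for all $i\ne i'$. Fix such a sample. Put
$$\tau=n^{-3/d},\qquad p=\lfloor d/2\rfloor+1,$$
so that $\tau^p\sqrt n\le1/n$. For $|z|=1$, let $H(b)=\sum_iz_i\sigma(b\cdot x_i)$. All estimates below are uniform in $z$.

*Step 1: $H$ is smooth plus Lipschitz.* By Lemma 1(a),
$$\Big|\sum_iz_iF(x_i)\Big|\le C\sqrt n\,\|F\|+C\ell\|F\|_{\mathcal D}.$$
By the Hahn–Banach theorem, this functional is a sum of two linear functionals, each bounded by one term on the right. Evaluating them on $\sigma(b\cdot x)$ gives $H=H'+H''$.

The first part is $H'(b)=\langle U,\sigma(b\cdot x)\rangle$ with $\|U\|\lesssim\sqrt n$. Since $p\le(d+2)/2$, formula (2) and homogeneity give, on the shell $\frac12\le|b|\le3$,
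$$\|H'\|_{W^{p,2}}\lesssim\sqrt n,\qquad |H''|\lesssim\ell,\qquad |H''(b)-H''(b')|\lesssim\ell\,(|b-b'|+1/n).\tag{5}$$

*Step 2: $H$ is not small on a set of measure $\tau^2/\ell^2$.* Let $\omega:\mathbb R^d\to[0,1]$ be a nonzero smooth radial function supported in $1\le|b|\le2$. Consider the Fourier transform of $\omega(b)\sigma(b\cdot x_{i'})$ at the frequency $x_i/\tau$.

- If $i'=i$, integration by parts along $x_i$ gives $-c_\omega\tau^2+O(\tau^3)$, where $c_\omega=\int_{x_i^\perp}\omega>0$.
- If $i'\ne i$, integrate by parts along a unit vector $e\perp x_{i'}$ with $e\cdot x_i\ge q$. This gives $O_J((\tau/q)^J)$ for every $J$, which is $O(n^{-3})$ for a suitable $J=J(d)$.

Hence $\sum_i|\widehat{\omega H}(x_i/\tau)|^2\gtrsim\tau^4$.

For a coordinate vector $e$, let $\Delta_eF(b)=F(b+\tau e)-F(b)$. This multiplies the transform at $x_i/\tau$ by a factor of modulus $2|\sin(e\cdot x_i/2)|$. For each $i$, that modulus is $\gtrsim1$ for some $e$.

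The frequencies $x_i/\tau$ are $1$-separated, so the corresponding exponentials satisfy Bessel's inequality on a bounded ball. Consequently, for some $e$,
$$\|\Delta_e^p(\omega H)\|_{L^2(\mathbb R^d)}\gtrsim\tau^2 .$$
On the other hand, (5) gives
$$\|\Delta_e^p(\omega H')\|_{L^2}\lesssim1/n,\qquad |\Delta_e^p(\omega H'')|\lesssim\ell\tau .$$
Thus $\Delta_e^p(\omega H'')$ has $L^2$ norm $\gtrsim\tau^2$, and its modulus exceeds $c\tau^2$ on a set of measure $\gtrsim\tau^2/\ell^2$. The modulus of $\Delta_e^p(\omega H')$ exceeds $c\tau^2/2$ only on a set of measure $O(n^{-2}\tau^{-4})=o(\tau^2/\ell^2)$.

A $p$-th difference involves $p+1$ values of the function. So, for some $\lambda\asymp\tau^2$, the set
$$\Omega_0=\{b:\ 1\le|b|\le2,\ |H(b)|\ge4\lambda\}$$
has measure $\gtrsim\tau^2/\ell^2$.

*Step 3: the lower bound survives small displacements.* Let $\gamma=c\lambda/\ell$ with $c$ small, and set
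$$\Omega=\{b:\ |H(b')|\ge2\lambda\text{ whenever }|b'-b|\le\gamma\}.$$
Take the cubes $Q$ of a grid of side $\tau$ that meet $\Omega_0$, and let $Q^*$ be the concentric triple of $Q$. Since $p>d/2$, the Poincaré and Sobolev inequalities give polynomials $P_Q$ of degree less than $p$ with
$$\sum_Q|Q|\sup_{Q^*}|H'-P_Q|^2\lesssim\tau^{2p}n\le n^{-2}.$$
Discard the cubes where this supremum exceeds $(\lambda/4)^2$. Their total measure is $o(\tau^2/\ell^2)$.

On a remaining cube, let $S_Q=\max_Q|H|\ge4\lambda$. By (5), the oscillation of $P_Q$ on $Q$ is $\lesssim S_Q+\ell\tau$. Equivalence of norms on polynomials then bounds its gradient on $Q^*$, and we obtain
$$|H(b)-H(b')|\le C(S_Q/\tau+\ell)|b-b'|+\lambda\qquad(b,b'\in Q^*).$$
If $S_Q\le\ell\tau$, this gives $\Omega_0\cap Q\subset\Omega$. If $S_Q>\ell\tau$, it shows that $\Omega$ contains a ball of radius $c\tau$ around the maximizer. In both cases $|\Omega\cap Q^*|\gtrsim|\Omega_0\cap Q|$.

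Sum over $Q$ and project radially. By homogeneity, the set
$$\Omega_z=\{b\in\mathbb S^{d-1}:\ |H(b')|\ge2\lambda/3\text{ whenever }|b'-b|\le\gamma/3\}$$
satisfies $\pi_0(\Omega_z)\ge\theta:=c\tau^2/\ell^2$.

*Step 4: finite width.* Take a net of the unit sphere of $\mathbb R^n$ with mesh $\lambda/(6\sqrt n)$ and cardinality $e^{O(n\log n)}$. We have $m\theta\gg n\log n$. By the Chernoff bound, with high probability $\Omega_z$ contains at least $m\theta/2$ initial neurons for every $z$ in the net.

At most $9m\eta/\gamma^2\le m\theta/4$ neurons move farther than $\gamma/3$. Replacing $z$ by its nearest net point changes $H$ by at most $\lambda/3$ on $|b|\le2$. Hence, for every unit $z$,
$$\frac1m\sum_kH(b_k)^2\ge\frac\theta4\cdot\frac{\lambda^2}9\asymp\frac{\tau^6}{\ell^2}\gg\eta .\qquad\square$$

### 3.2 Global convergence for arbitrary labels

**Lemma 3.** Assume the conclusion of Proposition 3.1. Suppose that at some time $t_0$,
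$$|B_{t_0}-B_0|_\kappa+L<\sqrt{M\eta},\qquad\text{where }L=\|r_{t_0}\|_n\sqrt{\frac n{M\eta}} .$$
Then $\int_{t_0}^\infty V\,dt\le L$, and for $t\ge t_0$,
$$\hat{\mathcal R}_n(\Theta_t)\le e^{-2M\eta(t-t_0)/n}\,\hat{\mathcal R}_n(\Theta_{t_0}).$$

*Proof.* While $|B-B_0|_\kappa^2\le M\eta$, Proposition 3.1 with $z_i=r(x_i)/n$ gives
$$V^2\ge\kappa\sum_k\hat g(b_k)^2\ge\frac{M\eta}n\|r\|_n^2 .$$
With (1), this gives the exponential decay. It also gives $\frac d{dt}\|r\|_n\le-\sqrt{M\eta/n}\,V$. The length of the path is therefore at most $L$, and the region is never left. $\square$

**Remark 1.** The lemma does not use Assumption 1. With $t_0=0$, it shows that GD fits arbitrary bounded labels when $m\ge n^{1+20/d}$ and $M\ge Cn^{1/2+20/d}$.

### 3.3 Curse of dimensionality above the transition

**Theorem 3.2.** Suppose Assumption 1 holds with $K\ge1$, and let $M\ge n^{1+25/d}$. For large $n$, with probability at least $1-\delta$, GD converges to a point with zero empirical risk, and
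$$\mathcal R(\Theta_t)\gtrsim n^{-6/d}\qquad\text{for all }t\in[0,\infty].$$

*Proof.* We have $m\ge M\ge n/\eta$, and Lemma 3 applies at $t_0=0$. Thus, at all times,
$$|a|_\kappa^2+|B-B_0|_\kappa^2\lesssim\frac n{M\eta}\le n^{-5/d}.$$
Take $u=n^{-2/d}$. By (4),
$$\Big(\kappa\sum_{|y_k|\le u}|a_k||b_k|\Big)^2\le|a|_\kappa^2N(u)\lesssim\frac{nu^{d-1}}\eta+\frac{n^{-10/d}}{u^2}=n^{-1+22/d}+n^{-6/d}.$$
The right side tends to zero. Lemma 2(b) now gives $\|r\|^2\gtrsim u^3$. $\square$

**Remark 2.** The lower bound in [9] is a supremum over the Barron ball and requires a width of at least $n^6$. Theorem 3.2 applies to each individual target, including a single neuron, at nearly linear width.

## 4 Analysis of the general case

We now allow any $d\ge3$ and any width $m\ge M$. Set
$$\Lambda=\log^3M,\qquad\zeta=\frac1M+\sqrt{\frac Mn},\qquad T=\frac1{\Lambda^4\zeta}.$$

### 4.1 Optimization and early stopping

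**Theorem 4.1.** Under Assumption 1 there is a constant $M_0$ with the following property. If $M\ge M_0$ and $n\ge M^{1+4/d}$, then with probability at least $1-\delta$, for all $0<t\le T$,
$$\hat{\mathcal R}_n(\Theta_t)+\mathcal R(\Theta_t)\lesssim\frac{\log^2M}t,\qquad |a_t|_\kappa^2+|B_t-B_0|_\kappa\lesssim\log^2M .$$
In particular, $M\asymp n^{1/3}$ gives $\mathcal R(\Theta_T)\lesssim n^{-1/3}\log^{14}n$.

**Remark 3.** For $\kappa=1$, Theorems 3.2 and 4.1 give an asymptotic form of the dependence on width seen in Figure 3 of [9]. They also reflect the two groups of neurons observed in [13]. Up to time $T$, only $O(u^{-2}\log^4m)$ neurons move by more than $u$. Yet by Lemma 2(b), the neurons within angle $O(\mathcal R^{1/3})$ of $\pm w_j$ carry weight at least $|c_j|/2$.

The proof has two phases. It uses the scales
$$\rho=M^{-1/(d+1)},\qquad\rho_*=\rho^{1+1/(10d)},\qquad T_1=\rho^{-6/5}.$$
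We have $\rho^{3.1}\le\rho_*^3\le\rho^3$ and $\Lambda\rho_*/\rho\to0$. For large $M$ we also have $1\le T_1\le T\le M$. Below, $o(1)$ refers to $M\to\infty$, uniformly in $m$ and $n$.

For $h\in\mathcal H_{\pi_0}$ with coefficient $a^*$, put $a_k^h=a^*(b_k(0))/M$. By Markov's inequality, with high probability,
$$|a^h|_\kappa^2\lesssim\frac1M,\qquad\|h-f(\cdot;a^h,B_0)\|^2\lesssim\frac1m .\tag{6}$$
We use (6) for the function $h$ in the target and for the $d$ coordinate functions. For any $a'$ we also have
$$\|f(\cdot;a',B)-f(\cdot;a',B_0)\|_\infty\le|a'|_\kappa|B-B_0|_\kappa .\tag{7}$$

In the first phase, the features barely move.

**Lemma 4.** With high probability, for $t\le T_1$,
$$|a_t|_\kappa^2+\int_0^t\|r\|_n^2\,dt'\lesssim\rho^{1.8},\qquad|B_t-B_0|_\kappa\le\rho .$$
Moreover $\|r_{T_1}\|_n^2\lesssim\rho_*^3$.

*Proof.* Let $w$ be one of the vectors $\pm w_j$. Let $e_1,\dots,e_d$ be the unit vertices of a regular simplex in $w^\perp$ centered at the origin. Take caps of radius $c\rho_*$ around the directions $w+\rho_*e_l$. With high probability, each contains $\gtrsim m\rho_*^{d-1}$ initial neurons.

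For small $c$, the vector $w$ is a nonnegative combination, with bounded coefficients, of the $d$ averages of these groups of neurons. Hence
$$w=\sum_k\theta_kb_k(0),\qquad0\le\theta_k\lesssim\frac1{m\rho_*^{d-1}},\qquad\sum_k\theta_k\lesssim1 .$$
The function $\sum_k\theta_k\sigma(b_k(0)\cdot x)-\sigma(w\cdot x)$ vanishes for $|w\cdot x|>2\rho_*$ and is $O(\rho_*)$ elsewhere. Its squared norm is therefore $O(\rho_*^3)$.

Add the vectors $(c_j\theta_k/2\kappa)_k$ over the $2K$ directions, and then add $a^h$. The resulting vector $a^\circ$ satisfies
$$|a^\circ|_\kappa^2\lesssim\frac1{M\rho_*^{d-1}}\le\rho^{1.9},\qquad\|f^*-f(\cdot;a^\circ,B_0)\|_n^2\lesssim\rho_*^3 .$$
The second bound uses $1/m\le\rho^4$ and Markov's inequality over the sample.

While $|B-B_0|_\kappa\le\rho$, (7) gives
$$\frac d{dt}|a-a^\circ|_\kappa^2=-2\|r\|_n^2+2\langle r,f^*-f(\cdot;a^\circ,B)\rangle_n\le-\|r\|_n^2+C\rho_*^3 .$$
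Thus, for $t\le T_1$,
$$|a_t|_\kappa^2+\int_0^t\|r\|_n^2\,dt'\lesssim\rho^{1.9}+t\rho_*^3\lesssim\rho^{1.8}.$$
Since $|\dot B|_\kappa\le|a|_\kappa\|r\|_n$, it follows that
$$|B_t-B_0|_\kappa\lesssim\rho^{0.9}(T_1\rho^{1.8})^{1/2}=\rho^{1.2}.$$
So the condition on $B$ persists up to $T_1$. Finally, $\|r\|_n$ is nonincreasing, which gives $\|r_{T_1}\|_n^2\lesssim\rho^{1.9}/T_1+\rho_*^3\lesssim\rho_*^3$. $\square$

In the second phase, some neurons move toward the teacher directions. We control this phase by
$$\Psi=\frac12|a|_\kappa^2+A\sum_{j=1}^K\Phi_j,\qquad\Phi_j=\kappa\sum_k\varphi_j(b_k).$$
The first term can grow when the residual is concentrated near some $w_j$. In that case Lemma 2(c) makes $\Phi_j$ decrease.

**Lemma 5.** There are constants $A\ge1$ and $\varepsilon>0$ such that the following holds with high probability for large $M$. At almost every $t\ge T_1$ for which $\Psi\le\Lambda$ and $|B-B_0|_\kappa\le\Lambda$,
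$$\dot\Psi\le-\tfrac12\|r\|_n^2+CV+C\Lambda^4\zeta .$$

*Proof.* By (3), $\|r\|_1^2\lesssim\Lambda M$. The condition $n\ge M^{1+4/d}$ implies $\ell^2M/n\lesssim M^{-4/d}\log^3M$ and $\ell^2\sqrt{M/n}\lesssim1$. Lemmas 1 and 4 therefore give
$$\|r\|^2\lesssim\rho_*^3,\qquad\|r\|^2\le2\|r\|_n^2+C\Lambda\zeta,\qquad\xi:=\sup_{b\neq0}|\nabla\hat g-\nabla g|\lesssim\sqrt\Lambda\,\zeta .\tag{8}$$
By homogeneity, $|\hat g(b)-g(b)|\le\xi|b|$.

*Step 1: the smooth and linear parts.* By (6) and (7),
$$|\langle r,h\rangle|\le\Big|\kappa\sum_ka_k^hg(b_k)\Big|+\frac{C\Lambda\|r\|}{\sqrt M}.$$
The sum is at most $|a^h|_\kappa(V+\xi|B|_\kappa)$, and $|B|_\kappa\lesssim\sqrt M$. The same argument applies to each coordinate of $v$. Hence
$$W:=\xi+|v|+|\langle r,h\rangle|+\frac{\|r\|}{\sqrt M}\lesssim\xi+\frac{V+\Lambda\|r\|}{\sqrt M}.\tag{9}$$

*Step 2: the value and gradient of $G$ at a teacher.* Fix $j$ and let $E_j=E(\rho e^{-1/\varepsilon})$. Let $u\ge0$ be the least radius such that
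$$Z:=\kappa\sum_{|y_k|\le u}|a_k||b_k|>|c_j|/2 .$$
Lemma 2(b) and (8) show that $u$ exists and $u\lesssim\rho_*$. Thus $u\le\rho e^{-1/\varepsilon}$ for large $M$. Applying Lemma 2(b) at radii increasing to $u$ gives
$$u^{3/2}\lesssim\sqrt{E_j}+\rho\|r\| .$$

For the neurons with $|y_k|\le u$,
$$|\nabla G(y_k)|\le|\nabla\hat g(b_k)|+W,\qquad|G(y_k)|\lesssim|\hat g(b_k)|/|b_k|+W .$$
Average these inequalities with weights $\kappa|a_k||b_k|/Z$. By (4), $N(\rho)\lesssim\Lambda^2/\rho^2$. So the average of $|\nabla\hat g(b_k)|$ is
$$Z^{-1}\kappa\sum_{|y_k|\le u}|b_k||\dot b_k|\lesssim\Lambda V/\rho .$$
Since $|a_k|\le|b_k|$, the average of $|\hat g(b_k)|/|b_k|$ is
$$Z^{-1}\kappa\sum_{|y_k|\le u}|a_k||\dot a_k|\le Z^{-1/2}V\lesssim V .$$
Lemma 2(a) transfers these bounds to $y=0$. Using $\Lambda u/\rho=o(1)$, we get
$$|\nabla G(0)|\lesssim\Lambda V/\rho+W+u^{1/2}\|r\|,\tag{10}$$
$$|G(0)|\lesssim V+W+u|\nabla G(0)|+u^{3/2}\|r\|\lesssim V+W+\|r\|\sqrt{E_j}+\rho\|r\|^2 .\tag{11}$$

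*Step 3: the derivative of $\Psi$.* We have
$$\frac d{dt}\frac12|a|_\kappa^2=\langle r,f\rangle_n=-\|r\|_n^2+\langle r,f^*\rangle_n ,\qquad \langle r,f^*\rangle_n\le\sum_jc_jg_e(w_j)+CW .$$
By (11) and Young's inequality,
$$\frac d{dt}\frac12|a|_\kappa^2\le-\|r\|_n^2+C_1\sum_jE_j+\big(\tfrac1{16}+o(1)\big)\|r\|^2+C(V+W).$$

Next, $\dot\Phi_j=\kappa\sum_ka_k\nabla\varphi_j(b_k)\cdot\nabla\hat g(b_k)$. Replacing $\nabla\hat g$ by $\nabla g_e$ costs at most $C|a|_\kappa\sqrt{\Phi_j}\,(\xi+|v|)\lesssim\Lambda W$. By (8) and (10),
$$\rho^{-1/2}|\nabla G(0)|\,\|r\|\lesssim\Lambda(\rho_*/\rho)^{3/2}V+W+(\rho_*/\rho)^{1/2}\|r\|^2 .$$
Since $\rho^{(d+1)/2}=M^{-1/2}$, Lemma 2(c) yields
$$\dot\Phi_j\le-c_*E_j+(C_2\varepsilon+o(1))\|r\|^2+o(1)V+C_\varepsilon\Lambda W .$$

The constants $C_1$ and $C_2$ do not depend on $A$ or $\varepsilon$. Choose $A=\max(1,C_1/c_*)$, so that the terms $E_j$ can be dropped. Then choose $\varepsilon\le u_0$ with $AKC_2\varepsilon\le\frac1{16}$. By (9) and Young's inequality, all terms containing $W$ add up to at most
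$$\tfrac1{16}\|r\|^2+o(1)V+C\Lambda^4\zeta .$$
For large $M$, the total coefficient of $\|r\|^2$ is at most $\frac14$. The second bound in (8) completes the proof. $\square$

#### Proof of Theorem 4.1

We have $\Phi_j\le\rho^2N(\rho)$ and $M\rho^{d+1}=1$. So (4) and Lemma 4 give $\Psi(T_1)\lesssim1$.

Let $S(t)=\int_{T_1}^tV\,dt'$. Take $t\in[T_1,T]$ such that the two conditions of Lemma 5 hold on $[T_1,t]$. Integrating that lemma and using Lemma 4,
$$\Psi(t)+\frac12\int_0^t\|r\|_n^2\,dt'\lesssim1+S(t).\tag{12}$$
By monotonicity, $t'\|r_{t'}\|_n^2\lesssim1+S(t)$ for every $t'\le t$. By (1) and Cauchy–Schwarz,
$$\int_{t'}^{2t'}V\le\big(t'\|r_{t'}\|_n^2\big)^{1/2}\lesssim\sqrt{1+S(t)} .$$
The interval $[T_1,t]$ is covered by $O(\log M)$ such intervals. Hence $S(t)\lesssim\sqrt{1+S(t)}\,\log M$, that is, $S(t)\lesssim\log^2M$.

Both $\Psi$ and $|B-B_0|_\kappa$ are therefore $O(\log^2M)=o(\Lambda)$. By continuity, the conditions of Lemma 5 hold up to time $T$.

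Now (12) and Lemma 4 give $t\|r_t\|_n^2\lesssim\log^2M$ on $(0,T]$. The second bound in (8) requires only $|a|_\kappa^2\le2\Lambda$, and $\Lambda\zeta\le1/T$. It gives the same estimate for $\|r_t\|^2$. $\square$

### 4.2 Generalization of the interpolating solution

For an over-parametrized network, early stopping can be dropped. By time $T$ the residual is small enough that fitting it exactly adds little to the norm of the network.

**Theorem 4.2.** Suppose Assumption 1 holds, and
$$n^{1/3+30/d}\le M\le n^{1-4/d},\qquad m\ge n^{1+20/d}.$$
For large $n$, with probability at least $1-\delta$, the parameters converge exponentially fast to a limit $\Theta_\infty$ with $\hat{\mathcal R}_n(\Theta_\infty)=0$, and
$$\mathcal R(\Theta_t)\le n^{21/d}\sqrt{\frac Mn}\qquad\text{for all }t\in[T,\infty].$$
At the smallest admissible mass, $\mathcal R(\Theta_\infty)\le n^{-1/3+36/d}$.

*Proof.* The hypotheses imply $d\ge25$, $n\ge M^{1+4/d}$ and $\zeta\le2\sqrt{M/n}$. By Theorem 4.1,
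$$\|r_T\|_n^2\lesssim\sqrt{M/n}\,\log^{14}n,\qquad|a_T|_\kappa^2+|B_T-B_0|_\kappa\lesssim\log^2n .$$
Let $L$ be as in Lemma 3 with $t_0=T$. Then
$$\frac{L^2}{M\eta}\lesssim\frac{\sqrt n\,\log^{14}n}{M^{3/2}\eta^2}\le n^{-5/d}\log^{14}n\to0 .$$
Also $\log^4n=o(M\eta)$. So Lemma 3 applies and gives the convergence.

For $t\ge T$ it also gives $|a_t|_\kappa^2\lesssim\log^2n+L^2=o(M)$. By (3),
$$\|r_t\|_1^2\lesssim M\log^2n+\frac n\eta\|r_T\|_n^2 .$$
Lemma 1(a) now yields
$$\|r_t\|^2\lesssim\|r_T\|_n^2+\ell^2\Big(\frac{M\log^2n}n+\frac{\|r_T\|_n^2}\eta\Big)\lesssim n^{20/d}\sqrt{\frac Mn}\,\log^{17}n .\qquad\square$$

Together with Theorem 3.2, this locates the transition.

**Corollary 4.3.** Fix $\alpha>1/3$ with $\alpha\ne1$, and let $d$ be sufficiently large in terms of $\alpha$. Suppose Assumption 1 holds and $f^*\notin\mathcal H_{\pi_0}$. Take $M=n^\alpha$ and any width $m\ge\max(M,n^{1+20/d})$. For large $n$, with probability at least $1-\delta$, GD converges to an interpolant $\Theta_\infty$, and
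$$\mathcal R(\Theta_\infty)\le n^{-\frac{1-\alpha}2+\frac{21}d}\quad\text{if }\alpha<1,\qquad\qquad\mathcal R(\Theta_\infty)\gtrsim n^{-\frac6d}\quad\text{if }\alpha>1 .$$

**Remark 4.** For $\frac12<\alpha<1$ and large $d$, Remark 1 shows that the same network and algorithm also fit arbitrary labels. The upper bound therefore cannot come from limited capacity.

**Remark 5.** The coefficients of $1/d$ have not been optimized. Theorem 4.2 improves on the kernel rate for $d\ge120$, and Theorem 4.1 does so for $d\ge11$.

## 5 Conclusion

For the targets considered here, the success of implicit regularization depends on how the initial mass compares with the sample size. When $n^{1/3}\ll M\ll n$ and the network is over-parametrized, GD first behaves like a random feature model. It then concentrates weight on the teacher directions, and finally interpolates the remaining residual at little cost in test error. When $M\gg n$, the data are fitted before the weight can concentrate, and the curse of dimensionality found in [9] appears.

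The analysis assumes uniform inputs, exact labels and continuous time. Assumption 1 describes a proper subspace of the Barron space, and the constants deteriorate as teacher directions approach each other. We do not claim a uniform rate on the Barron ball. The bounds also need $M\to\infty$, so they do not cover the exact mean-field scaling $M=1$. Finally, we do not know whether the exponent $1/3$ can be raised to the value $1/2$ proved for explicit regularization in [10].

## A Proof of Lemma 1

(a) We use the following result [3, Theorem 1.1]. There are absolute constants $\theta_0,C_0,C_0'$ with this property. Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in[-1,1]^J$, let $\mathcal T\subset\{z:\sum_l|z_l|\le\sqrt s\}$, and let $0<\theta<\theta_0$. If
$$n\ge C_0\theta^{-2}s\log(eJ)\log^2(s/\theta),$$
then with probability at least $1-2e^{-\theta^2n/s}$,
$$\sup_{z\in\mathcal T}\Big|\frac1n\sum_i(z\cdot X_i)^2-\mathbb E(z\cdot X)^2\Big|\le C_0'\theta\Big(1+\sup_{z\in\mathcal T}\mathbb E(z\cdot X)^2\Big).$$

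The elements of $\mathcal D$ are bounded by $1$ and are $O(n)$-Lipschitz in $(b,b')$. So $\mathcal D$ has a $1/n$-net in the uniform norm of size $J\le n^C$. Let $X$ list the values of the net elements at $x\sim\pi_0$.

Take $\theta$ with $2C_0'\theta\le\frac14$, and take $s=cn/\ell^2$. Let $\mathcal T$ consist of all $z$ with $\sum_l|z_l|\le\sqrt s$ and $\mathbb E(z\cdot X)^2\le1$. By homogeneity, (a) holds with $\frac14$ in place of $\frac12$ for combinations of net elements, with $\sum_l|z_l|$ in place of $\|F\|_{\mathcal D}$. Rounding a general mixture to the net changes each squared norm by $O(\|F\|_{\mathcal D}^2/n)$.

(b) By linearity it suffices to take $F=\sigma(b'\cdot x)$ with $|b'|=1$. The coordinates of $\sigma(b'\cdot x)\mathbf 1_{b\cdot x>0}\,x$ form a uniformly bounded VC-subgraph class. The expected uniform deviation is therefore $O(n^{-1/2})$, and Markov's inequality applies. Almost surely, no hyperplane through the origin contains $d$ sample points. So the choice of $\sigma'(0)$ contributes at most $d/n$. $\square$

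## B Proof of Lemma 2

Consider the signed measure on the sphere
$$\mu=\sum_ic_i\delta_{w_i}+a^*\pi_0-\kappa\sum_ka_k|b_k|\,\delta_{b_k/|b_k|}.$$
The even part of $r$ is $\frac12\int|b\cdot x|\,d\mu(b)$. Hence
$$g_e(b)=\frac14\int\mathbb E_x\big[|b\cdot x||b'\cdot x|\big]\,d\mu(b'),\qquad\int g_e\,d\mu\le\|r\|^2 .$$

*Reduction to even dimension.* Up to a constant, this kernel equals the corresponding Gaussian expectation, which does not depend on the ambient dimension. If $d$ is odd, regard $\mu$ as a measure on $\mathbb S^d\subset\mathbb R^{d+1}$, and extend $g_e$, $G$ and $\varphi_j$ by the same formulas. The extensions are even in the new coordinate, so their gradients on $\mathbb R^d$ do not change.

We may thus work in an even ambient dimension $d'\in\{d,d+1\}$. Then $y\in\mathbb R^D$ with $D=d'-1$ odd, and $s=(D+3)/2\ge3$ is an integer.

*The inverse of the kernel is a differential operator.* By (2), its eigenvalue on even harmonics of degree $l$ is a constant times
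$$\prod_{i=0}^{d'/2}(l-1+2i)^2=\prod_{i=0}^{d'/2}\big[l(l+d'-2)+(2i-1)(d'-1-2i)\big].$$
The identity follows by pairing the factors $i$ and $d'/2-i$. So the even part of $\mu$ equals $Pg_e$, where $P$ is a polynomial of degree $s$ in $-\Delta_{\mathbb S}$ with positive leading coefficient.

These eigenvalues are comparable to $(1+l)^{2s}$. Therefore $\|G\|_{H^s(|y|<1)}\lesssim\|r\|$. Since $s-D/2=3/2$, the embedding $H^s\subset C^{1,1/2}$ proves (a).

Define
$$E(u)=\int_{|y|\le u}|\nabla^sG|^2\,dy,\qquad \mu[\psi]=\int|b^0|\psi(y)\,d\mu(b).$$
Write $P$ in the coordinates $y$ and integrate by parts. For smooth $\psi$ supported in $|y|<1$,
$$\mu[\psi]=\int\mathcal Q_y(\nabla^sG,\nabla^s\psi)\,dy+O\big(\|r\|\,\|\psi\|_{H^{s-1}}\big).\tag{13}$$
Here $\mathcal Q_y$ is contraction with the inverse spherical metric, multiplied by a smooth positive weight. It is a smooth family of positive definite symmetric forms. The remainder comes from an operator of order at most $2s-1$.

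Choose $u_0$ so small that $|y|\le u_0$ contains no other teacher direction. If $\psi$ is continuous and supported in $|y|\le u\le u_0$, the definition of $\mu$ gives
$$\mu[\psi]=c_j\psi(0)-\kappa\sum_ka_k|b_k^0|\psi(y_k)+O\big(u^{(d-1)/2}\|\psi\|_\infty\big).\tag{14}$$
The last term bounds the contribution of $a^*\pi_0$ by Cauchy–Schwarz.

*Proof of (b).* Let $\psi(y)=\psi_0(y/u)$, where $\psi_0$ is a smooth function supported in the unit ball with $0\le\psi_0\le\psi_0(0)=1$. For $u_0$ small, (14) gives $|\mu[\psi]|\ge|c_j|/4$. By (13),
$$|\mu[\psi]|\lesssim u^{-3/2}\sqrt{E(u)}+u^{-1/2}\|r\| .$$

*Proof of (c).* The function $\varphi_j$ is nonnegative, and its gradient is Lipschitz with a constant independent of $\rho$ and $\varepsilon$. This implies $|\nabla\varphi_j|^2\lesssim\varphi_j$.

Let $\chi_1=y\cdot\nabla\chi$ and $X=\chi+\frac12(1+|y|^2)\chi_1$. Since $g_e(b)=|b^0|G(y)$, differentiation gives
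$$\nabla\varphi_j\cdot\nabla g_e=|b^0|\,\mathcal LG(y),\qquad\mathcal LG=X\,y\cdot\nabla G-\tfrac12|y|^2\chi_1G .$$
We have $\mathcal LG(0)=0$ and $\|\mathcal LG\|_\infty\lesssim\rho\|r\|$. By (14), the left side of (c) equals
$$-\mu[\mathcal LG]+O(\rho^{(d+1)/2}\|r\|).$$

It remains to bound $\mu[\mathcal LG]$ from below. We may assume that $G$ is smooth. Indeed, smoothing by the heat semigroup does not increase the relevant norms, and in the limit $\mu$ converges weakly while $G$ converges in $H^s\subset C^1$.

Write $G=G_0+G_1$, where $G_0=G(0)+\nabla G(0)\cdot y$. The function $\mathcal LG_0$ is supported in $|y|\le\rho$. By scaling and (13),
$$|\mu[\mathcal LG_0]|\lesssim\|r\|\,\|\mathcal LG_0\|_{H^s}\le C_\varepsilon\|r\|\big(\rho^{-1/2}|\nabla G(0)|+\rho^{1/2}\|r\|\big).\tag{15}$$

For $G_1$ we have
$$\sum_{i=0}^s\int_{|y|\le1/2}|y|^{2(i-s)}|\nabla^iG_1|^2\,dy\lesssim\|r\|^2 .\tag{16}$$
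To see this, multiply $G_1$ by a fixed cutoff and iterate Hardy's inequality
$$\int|y|^{-2k}|U|^2\le\frac4{(D-2k)^2}\int|y|^{2-2k}|\nabla U|^2 .$$
It holds for smooth compactly supported $U$ whenever the left side is finite. Here $D\ne2k$ because $D$ is odd. The left sides are finite because $G_1$ and $\nabla G_1$ vanish at the origin.

The slow cutoff gives $|X-\chi|\lesssim\varepsilon$ and $|\nabla^iX|\lesssim\varepsilon|y|^{-i}$ for $1\le i\le s$. Also $\nabla^sG_1=\nabla^sG$. The Leibniz rule and (16) then imply
$$\|\mathcal LG_1\|_{H^{s-1}}\lesssim\rho\|r\|,\qquad\big\|\nabla^s\mathcal LG_1-X(y\cdot\nabla+s)\nabla^sG\big\|_{L^2}\lesssim(\varepsilon+\rho)\|r\| .$$
Insert these bounds in (13). Since $\mathcal Q_y$ is symmetric, the term with $y\cdot\nabla$ can be integrated by parts. Derivatives falling on $X$ or $\mathcal Q_y$ contribute $O((\varepsilon+\rho)\|r\|^2)$, and we obtain
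$$\mu[\mathcal LG_1]=\Big(s-\frac D2\Big)\int X\,\mathcal Q_y(\nabla^sG,\nabla^sG)\,dy+O\big((\varepsilon+\rho)\|r\|^2\big).$$
Now $s-D/2=3/2$, $X\ge\chi-C\varepsilon$, and $\chi=1$ on $|y|\le\rho e^{-1/\varepsilon}$. Hence
$$\mu[\mathcal LG_1]\ge c_*E(\rho e^{-1/\varepsilon})-C(\varepsilon+\rho)\|r\|^2 .$$
Together with (15), this proves (c). $\square$
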